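\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}

\title{\bf Poisson's equation and the deviation series for strongly mixing Markov chains with applications to reflected chains of $GI/G/1$-type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an ergodic Markov kernel $P$ with invariant probability $\pi$ on an arbitrary measurable space, without assuming irreducibility. We prove that the deviation series $\sum_n(P^ng(x)-P^ng(y))$ converges almost everywhere for every $g\in L^1(\pi)$ if and only if the chain is strongly mixing. No mixing rate is needed, the convergence need not be absolute, and the sum yields a solution of Poisson's equation. We also prove that Poisson's equation has, for every $g\in L^1(\pi)$, an almost everywhere solution dominated by a constant plus an expected additive functional if and only if the chain is strongly mixing in the Ces\`aro sense. This solution is given by the group inverse for a censored chain, on a set that depends on $g$. The results are applied to reflected chains of $GI/G/1$-type and to fluid queues, both with negative drift and a mixing phase process on a general space.
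\vskip 0.2cm
\noindent\textbf{Keywords:} Markov chains, Poisson's equation, deviation series, censored Markov chains, strong mixing, Markov chains of $GI/G/1$-type, fluid queues
\vskip 0.2cm
\noindent\textbf{AMS 2020 Subject Classification:} 60J05, 60J45, 37A30, 60K25.
\end{abstract}

\section{Introduction}

Let $P$ be the transition kernel of a discrete-time Markov chain $\mathbf\Phi=\{\Phi_k,k\ge0\}$ on a measurable space $(E,\mathscr B)$. We assume that $P$ has an invariant probability measure $\pi$ and is \emph{ergodic}: every bounded $u$ with $Pu=u$ $\pi$-a.e.\ is $\pi$-a.e.\ constant. Irreducibility is not assumed. For a forcing function $g\in L^1(\pi)$, put $\overline g=g-\pi g$. A solution of Poisson's equation
\begin{equation}\label{poi}
(I-P)f=\overline g
\end{equation}
is a finite measurable function $f$ for which $P|f|<\infty$ and \eqref{poi} hold $\pi$-a.e.

The solution determines the variance constant in the central limit theorem and the relative value function in average cost control, see e.g., \cite{GM96,MT09}. There are two classical ways to construct it. One is to sum $\overline g$ along the path until a regeneration time and take the expectation. The other is the series $\sum_nP^n\overline g$, which defines the deviation matrix. That series can diverge even for a countable chain and a bounded $g$ \cite[Example 2]{GI22}. Since $f$ matters only up to a constant, we consider instead the \emph{deviation series}
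\begin{equation}\label{dev}
\sum_{n=0}^\infty\big(P^ng(x)-P^ng(y)\big),\qquad x,y\in E.
\end{equation}

For countable positive recurrent chains, Liu, Liu and Zhao \cite{LLZ} expressed the solution through the group inverse for the chain censored on a finite set. They obtained the deviation matrix for aperiodic chains whose return times have a finite second moment, and they asked for an extension to fluid queues, where the state space is uncountable. For positive Harris chains, \eqref{poi} is solvable for every $g\in L^1(\pi)$ \cite{Ne72,Nu91}. This fact was recently used to obtain necessary conditions for the central limit theorem \cite{BRZ}. For aperiodic positive Harris chains, \eqref{dev} converges absolutely a.e., see \cite{Pi74} and \cite[Chapter 14]{MT09}.

These results rest on a minorization condition, which often fails in infinite dimension. It fails, for instance, for a queue fed by infinitely many on-off sources that switch at a common rate, where $P^n(x,\cdot)$ is singular to $\pi$ for all $x$ and $n$. Outside the Harris class, the results known to us need both a rate of convergence and a restriction on $g$. Examples are an $L^p$ spectral gap with $g\in L^p$, $p>1$ \cite{CL26}, Wasserstein contraction with Lipschitz $g$ \cite{Ho26}, and sufficiently fast mixing with moment conditions \cite{CCG}. For $g\in L^1(\pi)$, even the sequence $P^ng$ may fail to converge a.e.\ when $P$ is self-adjoint \cite{Or68}.

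In this paper, we determine exactly which chains admit each construction. Put $S_n=\sum_{k=0}^{n-1}P^k$ and
\[
a(n)=\sup_{|u|\le1}\|P^nu-\pi u\|_1,\qquad \overline a(n)=\sup_{|u|\le1}\|n^{-1}S_nu-\pi u\|_1,
\]
where $u$ is real and $\|\cdot\|_p$ is the norm of $L^p(\pi)$. The chain is \emph{strongly mixing}, or $\alpha$-mixing, if $a(n)\to0$. We call it \emph{mixing on average} if $\overline a(n)\to0$. Rosenblatt \cite{Ro72} calls the latter property uniform ergodicity, a term that now usually means something much stronger.

Our first main result, Theorem \ref{thm-solve}, concerns \emph{regular} solutions, which are those dominated by a constant plus an expected additive functional. Such a solution is unique up to a constant. It exists for every $g\in L^1(\pi)$ if and only if the chain is mixing on average. In that case the censoring formula of \cite{LLZ} holds on a suitable set, which depends on $g$.

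Our second and principal result, Theorem \ref{thm-series}, states that
\begin{quote}
the series \eqref{dev} converges $\pi\otimes\pi$-a.e.\ for every $g\in L^1(\pi)$ if and only if the chain is strongly mixing.
\end{quote}
Its sum is then $f(x)-f(y)$, where $f$ is the regular solution. Unlike in the Harris case, the series may diverge absolutely a.e., even for a reversible chain with a spectral gap (Example \ref{ex-abs}).

Several tools are borrowed. The maximality argument in Lemma \ref{lem-poincare} is that of Marrakchi \cite{Ma18} for strongly ergodic group actions. The energy estimate in Lemma \ref{lem-unique} comes from elliptic equations with $L^1$ data \cite{BBG,BGM}. The recursion in Lemma \ref{lem-set} is a form of Hopf's maximal lemma and the filling scheme \cite{Kr85}. The compatibility of Poisson's equation with censoring is classical, see e.g., \cite{PT19}. Wiener's lemma entered renewal theory in \cite{EFP}, and operator renewal equations were developed in \cite{Sa02,Go04}. That theory assumes summability of the norms of the first return operators, which is not available here. The maximal estimate of Lemma \ref{lem-max} takes its place.

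To apply our results, we consider reflected chains of $GI/G/1$-type on $\{0,1,2,\dots\}\times\mathcal J$, with transition kernel
\begin{equation}\label{gig1}
P=\left[\begin{array}{cccc}
\sB_0&\sA_1&\sA_2&\cdots\\
\sB_{-1}&\sA_0&\sA_1&\cdots\\
\sB_{-2}&\sA_{-1}&\sA_0&\cdots\\
\vdots&\vdots&\vdots&\ddots
\end{array}\right],\qquad \sB_{-i}=\sum_{k\le-i}\sA_k .
\end{equation}
The blocks are nonnegative kernels on a standard Borel phase space $\mathcal J$, and $\sA=\sum_k\sA_k$ is a Markov kernel. If $\sA$ is ergodic and the mean drift is finite and negative, both criteria reduce to the same conditions on $\sA$ alone.

Section 2 collects preliminaries on regular solutions and censored chains. Section 3 characterizes the solvability of Poisson's equation, and Section 4 treats the deviation series. Section 5 deals with the chains \eqref{gig1}. Section 6 extends the convergence theorem to continuous time and fluid queues, and Section 7 contains concluding remarks.

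\section{Preliminaries}

All functions are measurable, and relations between them hold $\pi$-a.e. Since $\pi P=\pi$, the operators below respect null sets. The letter $C$ denotes a finite constant that may change from line to line. We write $\nabla u(x,y)=u(x)-u(y)$, and $L^0$ denotes the complete metrizable space of measurable functions on $E\times E$ with convergence in $\pi\otimes\pi$-measure.

Let $\pi(A)>0$. By ergodicity, $\sigma_A=\inf\{k\ge0:\Phi_k\in A\}$ and $\tau_A=\inf\{k\ge1:\Phi_k\in A\}$ are $\PP_\pi$-a.s.\ finite. Define
\[
H_Au(x)=\EE_x[u(\Phi_{\sigma_A})],\quad
U_Aw(x)=\EE_x\Big[\sum_{k<\sigma_A}w(\Phi_k)\Big],\quad
N_Aw(x)=\EE_x\Big[\sum_{k<\tau_A}w(\Phi_k)\Big].
\]
Then $N_Aw=w+PU_Aw$ and $U_Aw=\II_{A^c}N_Aw$. The chain censored on $A$ has kernel $P^{(A)}=PH_A$, restricted to $A$. With $\pi_A=\pi(\,\cdot\mid A)$, Kac's formula for the stationary chain gives
\begin{equation}\label{kac}
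\pi_AP^{(A)}=\pi_A,\qquad \int_AN_Aw\,d\pi=\pi w\quad(w\ge0).
\end{equation}
We write $\|\cdot\|_A$, $\langle\cdot,\cdot\rangle_A$ and $\Var_A$ for the norm, inner product and variance in $L^2(\pi_A)$.

\subsection{The solution of Poisson's equation}

Without a growth condition, the solutions of \eqref{poi} can form an infinite-dimensional family \cite[Example 1]{GI22}. We call a function $u$ \emph{regular} if
\begin{equation}\label{reg}
|u|\le c+U_Aw
\end{equation}
for some constant $c\ge0$, some set $A$ with $\pi(A)>0$ and some nonnegative $w\in L^1(\pi)$. This plays the role of the uniform integrability condition in \cite[Theorem 6]{GI22}.

\begin{lemma}\label{lem-reg}
(i) If $u$ is regular, then $|u|$ and $P|u|$ are finite. The regular functions form a vector space that contains $L^1(\pi)$.

(ii) If $u$ is regular and $(I-P)u=v-\Gamma$, with $v\in L^1(\pi)$ and $\Gamma\ge0$, then $\pi\Gamma=\pi v$.
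\end{lemma}
\begin{proof}
(i) Let $V=c+U_Aw$ be as in \eqref{reg}. By \eqref{kac}, the set $Z=\{N_Aw<\infty\}$ contains $A$ up to a null set, so it agrees a.e.\ with $\{U_Aw<\infty\}$. Since $PU_Aw<\infty$ on $Z$, the chain does not leave $Z$. Ergodicity gives $\pi(Z)=1$, so $V$ and $PV$ are finite.

If $V\le c'$ on a set $B$ of positive measure, the strong Markov property gives $V\le H_BV+U_Bw\le c'+U_Bw$. Thus two regular functions satisfy \eqref{reg} with a common set, and their sum is regular. For $u\in L^1(\pi)$, take $A=\{|u|\le c\}$ with $c$ large, and $w=|u|$.

(ii) Put $\widetilde P=\II_{A^c}P$. Then $H_Au=\sum_k\widetilde P^k(\II_Au)$ and $U_Aw=\sum_k\widetilde P^k(\II_{A^c}w)$. In particular, $\widetilde P^n|u|\le\widetilde P^nV\downarrow0$. Iterating $u=\II_Au+\II_{A^c}(v-\Gamma)+\widetilde Pu$ gives
\[
u+U_A\Gamma=H_Au+U_Av .
\]
Applying $P$ and using $Pu=u-v+\Gamma$, we get $u+N_A\Gamma=P^{(A)}u+N_Av$ on $A$. As $u$ is bounded on $A$, we may integrate over $A$ and use \eqref{kac}.
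\end{proof}

\begin{lemma}\label{lem-unique}
Let $u_n$ be regular functions with $\|(I-P)u_n\|_1\to0$. If $\nabla u_n$ converges in $L^0$, then its limit is $0$. In particular, a regular solution of \eqref{poi} is unique up to an additive constant.
\end{lemma}
\begin{proof}
Let $\psi=\tanh$ and $\Psi=\log\cosh$. Since $0\le\psi'\le1$,
\[
\Psi(t)-\Psi(s)-\psi(s)(t-s)=\int_s^t(\psi(r)-\psi(s))\,dr\ge\tfrac12(\psi(t)-\psi(s))^2 .
\]
Let $u$ be regular with $v=(I-P)u\in L^1(\pi)$. Then $\Psi(u)$ is regular. Taking $s=u(x)$ and $t=u(\Phi_1)$ above, we see that $(I-P)\Psi(u)=\psi(u)v-\Gamma$, where
\[
\Gamma(x)\ge\tfrac12\,\EE_x\big(\psi(u(\Phi_1))-\psi(u(x))\big)^2 .
\]
Lemma \ref{lem-reg} (ii) yields
\begin{equation}\label{energy}
\EE_\pi\big(\psi(u(\Phi_1))-\psi(u(\Phi_0))\big)^2\le2\|(I-P)u\|_1 .
\end{equation}

Pass to a subsequence along which $\nabla u_n$ converges a.e. By Fubini's theorem, there is a point $y$ such that $u_n-u_n(y)$ converges a.e.\ to a finite function $u$. Applying \eqref{energy} to $u_n-u_n(y)$ and letting $n\to\infty$ gives $\psi(u(\Phi_1))=\psi(u(\Phi_0))$ a.s. Hence $u$ is constant, and $\nabla u=0$.
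\end{proof}

\subsection{The censored Markov chain}

For a bounded complex function $u$ and $n\ge1$, comparison with $n^{-1}S_nu$ gives
\begin{equation}\label{almost}
\|u-\pi u\|_1\le n\|u-Pu\|_1+2\,\overline a(n)\|u\|_\infty .
\end{equation}
The next lemma turns this qualitative bound into a Poincar\'e inequality on a large set. Its proof combines the argument of \cite{Ma18} with Cheeger's inequality \cite{LS88}.

\begin{lemma}\label{lem-poincare}
Let $0<\varepsilon<1/4$.

(i) If $\mathbf\Phi$ is mixing on average, there is a set $A_0$ with $\pi(A_0)>1-\varepsilon$ such that, for all complex $u\in L^2(\pi)$,
\begin{equation}\label{poin1}
\inf_c\int_{A_0}|u-c|^2d\pi\le C\,\EE_\pi|u(\Phi_1)-u(\Phi_0)|^2 .
\end{equation}

(ii) If $\mathbf\Phi$ is strongly mixing, then $A_0$ can be chosen so that, in addition, for some $r\ge1$ and all complex $u,v\in L^2(\pi)$,
\begin{equation}\label{poin2}
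\inf_c\int_{A_0}|u-c|^2d\pi\le C\,\EE_\pi|u(\Phi_r)-v(\Phi_0)|^2 .
\end{equation}
\end{lemma}
\begin{proof}
We first choose a symmetric probability measure $\lambda$ on $E\times E$ with marginals $\pi$, and $\kappa>0$, such that
\begin{equation}\label{expand}
\lambda(B\times B^c)\ge\kappa\quad\text{whenever}\quad\varepsilon\le\pi(B)\le3/4 .
\end{equation}
For such $B$ we have $\pi(B)\pi(B^c)\ge\varepsilon/4$. In case (i), let $\lambda$ be the symmetrized law of $(\Phi_0,\Phi_1)$. Applying \eqref{almost} to $\II_B$ gives $\varepsilon/4\le n\lambda(B\times B^c)+\overline a(n)$, and we take $n$ large. In case (ii), let $\lambda=\int P^r(x,\cdot)\otimes P^r(x,\cdot)\,\pi(dx)$. Then
\[
\lambda(B\times B^c)=\pi\big(P^r\II_B\,(1-P^r\II_B)\big)\ge\varepsilon/4-a(r),
\]
and we take $r$ large.

Consider the sets $D$ with $\pi(D)\le3/4$ and $\lambda(D\times D^c)\le\kappa\pi(D)$. By \eqref{expand}, each has $\pi(D)<\varepsilon$. This family contains $\emptyset$ and is closed under countable increasing unions. So it has a member $D$ that is maximal up to null sets. Put $A_0=D^c$. Then
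\begin{equation}\label{cheeger}
\lambda(B\times(A_0\setminus B))\ge\kappa\pi(B)\quad\text{for }B\subset A_0,\ \pi(B)\le1/2,
\end{equation}
since otherwise $D\cup B$ would be a larger member of the family.

Let $u$ be real, let $c$ be a median of $u$ under $\pi_{A_0}$, and let $h$ be either $(u-c)^+$ or $(u-c)^-$. Integrating \eqref{cheeger} over the level sets of $h^2$ and using the Cauchy--Schwarz inequality, we obtain
\[
\kappa\int_{A_0}h^2d\pi\le\frac12\int_{A_0\times A_0}|\nabla(h^2)|\,d\lambda\le\Big(\int|\nabla h|^2d\lambda\Big)^{1/2}\Big(\int_{A_0}h^2d\pi\Big)^{1/2}.
\]
Adding the resulting bounds for the two choices of $h$ gives $\kappa^2\int_{A_0}(u-c)^2d\pi\le\int|\nabla u|^2d\lambda$. For complex $u$, we treat the real and imaginary parts separately.

In case (i) this is \eqref{poin1}. In case (ii),
\[
\int|\nabla u|^2d\lambda=2\,\EE_\pi\Var(u(\Phi_r)\mid\Phi_0)\le2\,\EE_\pi|u(\Phi_r)-v(\Phi_0)|^2,
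\]
which gives \eqref{poin2}. Taking $v=u$ and using the triangle inequality gives \eqref{poin1} as well.
\end{proof}

Suppose that $A_0$ satisfies \eqref{poin1}, and let $A\subset A_0$ have positive measure. For bounded $h$ on $A$, the function $u=H_Ah$ satisfies $(I-P)u=\II_A(I-P^{(A)})h$. The expectation in \eqref{poin1} equals $2\pi(u\,(I-P)u)$ for real $u$. By density, it follows that
\begin{equation}\label{gap}
\Var_A(h)\le C\langle(I-P^{(A)})h,h\rangle_A\quad\text{for real }h\in L^2(\pi_A).
\end{equation}
By the Lax--Milgram theorem, $I-P^{(A)}$ has a bounded inverse on the mean zero subspace of $L^2(\pi_A)$. Whenever this inverse exists, we extend it by zero on constants and call it the \emph{bounded group inverse} $(I-P^{(A)})^\#$.

\section{General Markov chains}

The group inverse acts on $L^2(\pi_A)$, whereas \eqref{kac} only places $N_A\overline g$ in $L^1(\pi_A)$, even for bounded $g$. Simply deleting the states where $N_A|\overline g|$ is large does not solve this problem, because it lengthens the remaining excursions. We choose the censoring set by optimal stopping instead.

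\begin{lemma}\label{lem-set}
Let $A_0$ have positive measure and satisfy \eqref{poin1}. Let $w\in L^1(\pi)$ be strictly positive and let $0<\varepsilon<\pi(A_0)$. Then there is a set $A\subset A_0$ such that $\pi(A_0\setminus A)\le\varepsilon$ and $N_Aw\in L^2(\pi_A)$.
\end{lemma}
\begin{proof}
Put $t=\pi w/\varepsilon$ and $h=w-t\II_{A_0}$. Define
\[
V_0=0,\qquad V_{n+1}=(h+PV_n)^+,\qquad A=\{V_n=0\text{ for all }n\}.
\]
The functions $V_n$ are integrable and increase with $n$. Since $V_1>0$ outside $A_0$, we have $A\subset A_0$. Moreover,
\[
\pi V_n\le\pi V_{n+1}\le\int_{\{V_{n+1}>0\}}h\,d\pi+\pi V_n .
\]
Thus $t\,\pi(A_0\cap\{V_{n+1}>0\})\le\pi w$ for all $n$, and so $\pi(A_0\setminus A)\le\varepsilon$.

The process $V_{n-k}(\Phi_k)+\sum_{l<k}h(\Phi_l)$, $0\le k\le n$, is a supermartingale. Stopping it at $\tau_A\wedge n$ gives $\EE_x\sum_{l<\tau_A\wedge n}h(\Phi_l)\le V_n(x)=0$ for $x\in A$. By monotone convergence,
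\begin{equation}\label{visits}
N_Aw\le t\,N_A\II_{A_0}=t\,(1+P^{(A_0)}\phi)\quad\text{on }A,
\end{equation}
where $\phi(x)=\EE_x[\sigma']$ and $\sigma'$ is the first entrance time into $A$ of the chain censored on $A_0$.

It remains to show that $\phi\in L^2(\pi_{A_0})$. The bounded function $\phi_n(x)=\EE_x[\sigma'\wedge n]$ vanishes on $A$ and satisfies $(I-P^{(A_0)})\phi_n\le1$. By the Cauchy--Schwarz inequality and \eqref{gap} for $A_0$,
\[
\pi_{A_0}(A)\,\|\phi_n\|_{A_0}^2\le\Var_{A_0}(\phi_n)\le C\,\pi_{A_0}\phi_n\le C\|\phi_n\|_{A_0}.
\]
Letting $n\to\infty$ proves the claim, and \eqref{visits} gives the lemma.
\end{proof}

\begin{theorem}\label{thm-solve}
Let $\mathbf\Phi$ be an ergodic Markov chain with invariant probability $\pi$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\mathbf\Phi$ is mixing on average.
\item[(ii)] For every $g\in L^1(\pi)$ there are sets $A$, of measure arbitrarily close to $1$, such that $I-P^{(A)}$ has a bounded group inverse and $N_A(1+|g|)\in L^2(\pi_A)$.
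\item[(iii)] Equation \eqref{poi} has a regular solution for every $g\in L^1(\pi)$.
\item[(iv)] Equation \eqref{poi} has a regular solution for every bounded $g$.
\end{itemize}
In this case, for any set $A$ as in (ii), the regular solution is, up to a constant,
\begin{equation}\label{formula}
f=H_A\big(I-P^{(A)}\big)^{\#}N_A\overline g+U_A\overline g .
\end{equation}
\end{theorem}
\begin{proof}
Lemma \ref{lem-poincare}, \eqref{gap} and Lemma \ref{lem-set} show that (i) implies (ii).

Assume (ii). By \eqref{kac}, $N_A\overline g$ has mean zero under $\pi_A$. So $\phi=(I-P^{(A)})^\#N_A\overline g$ solves $(I-P^{(A)})\phi=N_A\overline g$ on $A$. Choose $c$ so that $B=\{x\in A:|\phi(x)|\le c\}$ has positive measure. Then $H_A|\phi|\le c+U_B(\II_A|\phi|)$, so the function $f$ in \eqref{formula} is regular. On $A$,
\[
Pf=P^{(A)}\phi+N_A\overline g-\overline g=\phi-\overline g=f-\overline g .
\]
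On $A^c$, we have $H_A\phi=PH_A\phi$ and $U_A\overline g=\overline g+PU_A\overline g$. Hence $f$ solves \eqref{poi}, which proves (iii). Uniqueness follows from Lemma \ref{lem-unique}.

Clearly (iii) implies (iv). Assume (iv), and define $\mathcal K:L^\infty(\pi)\to L^0$ by $\mathcal Kg=\nabla f$, where $f$ is a regular solution. By Lemma \ref{lem-unique}, this map is well defined and linear, and its graph is closed. The closed graph theorem for complete metrizable vector spaces \cite[Theorem 2.15]{Ru91} shows that $\mathcal K$ is continuous.

If $|u|\le1$, then $n^{-1}S_nu$ is a regular solution for the forcing function $(u-P^nu)/n$, whose supremum norm is at most $2/n$. Therefore $\nabla(n^{-1}S_nu)\to0$ in measure, uniformly in $u$. These functions are bounded by $2$, and
\begin{equation}\label{osc}
\|v-\pi v\|_1\le\int|\nabla v|\,d(\pi\otimes\pi),\qquad v\in L^1(\pi).
\end{equation}
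Thus $\overline a(n)\to0$.
\end{proof}

\begin{remark}\label{rem-kernel}
(i) If $E$ is countable and $A$ is finite, \eqref{formula} is the formula of \cite[Theorem 3.1]{LLZ}. There the solution has the form $f=Xg$ for a matrix $X$.

(ii) In general no kernel can play the role of $X$. Suppose that $\mathscr B$ is countably generated and that $X$ is a kernel of finite signed measures such that $Xg$ is a regular solution for every bounded $g$. By uniqueness,
\[
|\nabla(n^{-1}S_nu)(x,y)|\le\frac2n\big(|X|(x,E)+|X|(y,E)\big)\quad\text{a.e.\ for }|u|\le1 .
\]
Take the supremum over the indicators of a countable generating algebra, and integrate in $y$ using bounded convergence. This shows that $n^{-1}S_n(x,\cdot)\to\pi$ in total variation for a.e.\ $x$. That conclusion fails for a strongly mixing chain in Example \ref{ex-sources}.
\end{remark}

\section{The deviation series}

In Lemmas \ref{lem-coercive}--\ref{lem-conv} we assume that $\mathbf\Phi$ is strongly mixing, and we fix $g\in L^1(\pi)$ and $0<\varepsilon<1/4$. By Lemmas \ref{lem-poincare} and \ref{lem-set}, we can fix a set $A_0$ satisfying \eqref{poin2} and a subset $A\subset A_0$ with
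\[
\pi(A)>1-2\varepsilon,\qquad N_A(1+|g|)\in L^2(\pi_A).
\]
For $|z|\le1$ and complex $h\in L^2(\pi_A)$, put
\[
R_zh(x)=\EE_x[z^{\tau_A}h(\Phi_{\tau_A})],\qquad \Pi h=\pi_Ah .
\]
Since $|R_zh|\le|z|P^{(A)}|h|$, we have $\|R_z\|\le|z|$. The first lemma extends \eqref{gap} to the whole unit disc.

\begin{lemma}\label{lem-coercive}
There is a constant $C$ such that $\Var_A(h)\le C\re\langle(I-R_z)h,h\rangle_A$ for all $|z|\le1$ and $h\in L^2(\pi_A)$.
\end{lemma}
\begin{proof}
For $|z|\le1/2$ this follows from $\|R_z\|\le1/2$. Let $|z|>1/2$. By density, we may take $h$ bounded. The function $u(x)=\EE_x[z^{\sigma_A}h(\Phi_{\sigma_A})]$ equals $h$ on $A$ and satisfies $u-zPu=\II_A(I-R_z)h$. Hence
\[
\EE_\pi|u(\Phi_0)-zu(\Phi_1)|^2\le2\re\pi\big(\overline u\,(u-zPu)\big)=2\pi(A)\re\langle(I-R_z)h,h\rangle_A ,
\]
where the bar denotes complex conjugation. By stationarity and the triangle inequality, $\EE_\pi|u(\Phi_0)-z^ru(\Phi_r)|^2$ is at most $r^2$ times the left side. Now apply \eqref{poin2} with $v=z^{-r}u$.
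\end{proof}

Put $M_z=m^{-1}\sum_{i=1}^mR_z^i$ and $Q_z=(I-\Pi)M_z$. Since $\|(I-R_z)M_z\|\le2/m$, Lemma \ref{lem-coercive} gives $\|Q_z\|^2\le2C/m$. We fix $m$ so large that
\begin{equation}\label{small}
\|Q_z\|\le1/16\quad\text{for all }|z|\le1 .
\end{equation}
Let $T$ be the time of the $\iota$th return to $A$, where $\iota$ is uniform on $\{1,\dots,m\}$ and independent of $\mathbf\Phi$. Then $M_zh(x)=\EE_x[z^Th(\Phi_T)]$, and
\begin{equation}\label{cycle}
\EE_{\,\cdot}\Big[\sum_{k<T}(1+|g|)(\Phi_k)\Big]\le\sum_{i<m}(P^{(A)})^iN_A(1+|g|)\in L^2(\pi_A).
\end{equation}

From now on, a \emph{sequence} is a family $F=(F_n)_{n\in\mathbb Z}$ of real functions in $L^1(\pi_A)$ with $F_n=0$ for $n<0$. Scalar sequences are viewed as sequences of constant functions, and $*$ denotes convolution in $n$. Define
\[
(MF)_n(x)=\EE_x[F_{n-T}(\Phi_T)],\qquad(\Pi F)_n=\pi_AF_n,\qquad Q=(I-\Pi)M,
\]
\[
(\Delta F)_n=F_n-F_{n-1},\qquad F^{\max}=\sup_n|F_n|,\qquad F^\Sigma=\sum_n|F_n| .
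\]
The operators $M,\Pi,Q,\Delta$ commute with convolution by scalar sequences. Since $T\ge1$, we have $(Q^jF)_n=0$ for $j>n$.

These operators also preserve the condition $F^\Sigma\in L^2(\pi_A)$. Under that condition, $M$ and $Q$ act on $\widehat F(z)=\sum_nz^nF_n$ as $M_z$ and $Q_z$. Parseval's identity and \eqref{small} then give
\begin{equation}\label{parseval}
\sum_n\|(MQ^jF)_n\|_A^2\le\sum_n\|(Q^jF)_n\|_A^2\le16^{-2j}\sum_n\|F_n\|_A^2 .
\end{equation}
The next lemma converts this $\ell^2$ bound into $\ell^1$ and $\ell^\infty$ bounds. It uses only the first moment of $T$.

\begin{lemma}\label{lem-max}
There is a constant $C$ such that, for every sequence $F$ and every $j\ge0$,
\begin{align}
\sum_n|(\Pi MQ^jF)_n|&\le C(j+1)2^{-j}\,\|F^\Sigma\|_A,\label{l1}\\
\pi_A\big((Q^jF)^{\max}\big)&\le C(j+1)2^{-j}\,\|(\Delta F)^\Sigma\|_A .\label{max}
\end{align}
\end{lemma}
\begin{proof}
We may assume that the right side in question is finite. Both $F^\Sigma$ and $(\Delta F)^\Sigma$ dominate $F^{\max}$. The case $j=0$ is immediate, so let $j\ge1$ and put $\ell=16^j$.

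We first localize in time. Put $K=\frac12(I+\Pi)M$, so that $|Q^jF|\le2^jK^j|F|$. One step of $K$ resamples the state from $\pi_A$ with probability $1/2$, and then runs $\mathbf\Phi$ until time $T$. Thus
\[
(K^jF)_n(x)=\EE_x[F_{n-T_j}(Z_j)],
\]
where $(Z_j)$ is a Markov chain with kernel $K_1=\frac12(I+\Pi)M_1$ and $T_j$ is the total elapsed time. This chain preserves $\pi_A$, and $\EE_{\pi_A}T_j=j\,\EE_{\pi_A}T$. Put $e_j(x)=2^j\EE_x[F^{\max}(Z_j);T_j>\ell]$. The Cauchy--Schwarz and Markov inequalities give
\begin{equation}\label{err}
\pi_Ae_j\le2^j\big(j\,\EE_{\pi_A}T/\ell\big)^{1/2}\|F^{\max}\|_A\le Cj2^{-j}\|F^{\max}\|_A .
\end{equation}

Let $\Theta\subset\mathbb Z$ be a union of at most $4^j$ intervals, each with at most $\ell+1$ points. Let $F'$ agree with $F$ at the times in $\Theta-\{0,\dots,\ell\}$ and vanish at other times. There are at most $3\cdot64^j$ such times, and
\[
\max_{n\in\Theta}|(Q^jF)_n|\le\Big(\sum_n|(Q^jF')_n|^2\Big)^{1/2}+e_j .
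\]
By \eqref{parseval} and \eqref{err},
\begin{equation}\label{grid}
\pi_A\Big(\max_{n\in\Theta}|(Q^jF)_n|\Big)\le\big(\sqrt3\,8^j16^{-j}+Cj2^{-j}\big)\|F^{\max}\|_A\le Cj2^{-j}\|F^{\max}\|_A .
\end{equation}

The same proof, with one extra step of $M$, gives \eqref{grid} with $MQ^j$ in place of $Q^j$. Apply this with $\Theta=\{n\}$ to $F*\zeta$, where $\zeta$ is a scalar sequence with $|\zeta_s|\le1$. Since $(F*\zeta)^{\max}\le F^\Sigma$, we obtain
\[
\Big|\sum_{s=0}^n\zeta_{n-s}(\Pi MQ^jF)_s\Big|\le Cj2^{-j}\|F^\Sigma\|_A .
\]
Choosing the signs $\zeta_{n-s}$ and letting $n\to\infty$ proves \eqref{l1}.

To prove \eqref{max}, we place $\Theta$ at the quantiles of the variation of $F$. Let $b=\pi_A((\Delta F)^\Sigma)$. Put $n_1=0$, and let $n_{i+1}$ be the first $n>n_i$ such that
\[
\sum_{n_i<s\le n}\pi_A|(\Delta F)_s|>4^{-j}b .
\]
This produces $p\le4^j$ finite points, and we set $n_{p+1}=\infty$. The functions $\beta_i=\sum_{n_i<s<n_{i+1}}|(\Delta F)_s|$ satisfy
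\[
\pi_A\beta_i\le4^{-j}b,\qquad\sum_{i=1}^p\beta_i\le(\Delta F)^\Sigma .
\]

Take $\Theta=\bigcup_{i=1}^p[n_i,n_i+\ell]$. If $n\ge0$ and $n\notin\Theta$, then $n_i+\ell<n<n_{i+1}$ for some $i$. For $0\le s\le\ell$, both $n-s$ and $n_i+\ell-s$ lie in $[n_i,n_{i+1})$, so $|F_{n-s}-F_{n_i+\ell-s}|\le\beta_i$. Since $Q$ commutes with time shifts,
\begin{equation}\label{between}
|(Q^jF)_n-(Q^jF)_{n_i+\ell}|\le2^jK_1^j\beta_i+2e_j .
\end{equation}
Now $\Pi M_1=M_1\Pi=\Pi$. Hence $K_1=\Pi+\frac12Q_1$ and $2^jK_1^j=2^j\Pi+Q_1^j$. It follows that
\[
\max_i\,2^jK_1^j\beta_i\le2^{-j}b+\Big(\sum_i|Q_1^j\beta_i|^2\Big)^{1/2}.
\]
By \eqref{small}, the $\pi_A$-integral of the right side is at most $(2^{-j}+16^{-j})\|(\Delta F)^\Sigma\|_A$. Combining this with \eqref{err}, \eqref{grid} and \eqref{between} proves \eqref{max}.
\end{proof}

\begin{lemma}\label{lem-conv}
The functions $S_ng-\pi_AS_ng$ converge a.e.\ on $A$ to a finite limit.
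\end{lemma}
\begin{proof}
We start from the renewal equation. Let $W_n$ be the restriction of $S_ng$ to $A$, with $W_n=0$ for $n\le0$. Put $c=\Pi W$, $\omega=W-c$ and $\gamma=\Delta c$. For $n\ge0$, put
\[
G_n(x)=\EE_x\Big[\sum_{k<T\wedge n}g(\Phi_k)\Big],\qquad\rho_n(x)=\PP_x(T>n).
\]
By \eqref{cycle}, both $(\Delta G)^\Sigma$ and $\rho^\Sigma$ lie in $L^2(\pi_A)$. The strong Markov property gives $W=MW+G$. Also $(I-M)c=\rho*\gamma$, because $c_n-c_{n-T}=\sum_{0\le s<T}\gamma_{n-s}$. Hence
\[
(I-M)\omega=Y,\qquad\text{where }Y=G-\rho*\gamma .
\]
Apply $I-\Pi$ and $\Pi$ to this equation. Since $\Pi\omega=0$, we get
\begin{equation}\label{omega}
\omega=\sum_{j\ge0}Q^j(I-\Pi)Y,\qquad\Pi Y+\Pi M\omega=0 .
\end{equation}
At each fixed time the series has only finitely many nonzero terms. Define
\[
\Lambda=\Pi+\sum_{j\ge0}\Pi MQ^j(I-\Pi),\qquad q=\Lambda\rho .
\]
Then \eqref{omega} gives $\Lambda Y=0$. This yields the scalar equation
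\begin{equation}\label{scalar}
q*\Delta\gamma=\Lambda\Delta G .
\end{equation}
By \eqref{l1}, the series defining $q$ and $\Lambda\Delta G$ converge absolutely in $\ell^1$.

We next show that $\widehat q(z)\ne0$ for $|z|\le1$. Put $\eta=\sum_jQ_z^j(I-\Pi)\widehat\rho(z)$, which converges in $L^2(\pi_A)$ by \eqref{small}. Then $\Pi\eta=0$ and $\widehat q(z)=\Pi\widehat\rho(z)+\Pi M_z\eta$. Therefore
\[
(I-M_z)\eta=\widehat\rho(z)-\widehat q(z).
\]
Suppose that $\widehat q(z)=0$. Since $(1-z)\widehat\rho(z)=(I-M_z)1$, the function $h=1-(1-z)\eta$ satisfies $M_zh=h$ and $\Pi h=1$. Thus $h$ is the average of the vectors $R_z^ih$, $1\le i\le m$, each of norm at most $\|h\|_A$. Strict convexity gives $R_zh=h$, and Lemma \ref{lem-coercive} gives $h=1$.

It follows that $z^{\tau_A}=1$ $\PP_{\pi_A}$-a.s. As $\pi(A)>1/2$, the event $\tau_A=1$ has positive probability, so $z=1$. But then $(I-M_1)\eta=\widehat\rho(1)$, and integration gives $0=\EE_{\pi_A}T$. This is a contradiction.

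Wiener's lemma states that a sequence in $\ell^1(\mathbb Z_+)$ whose generating function has no zero in the closed unit disc has a convolution inverse in $\ell^1(\mathbb Z_+)$. So \eqref{scalar} gives $\Delta\gamma\in\ell^1$. Consequently,
\[
(\Delta Y)^\Sigma\le(\Delta G)^\Sigma+\rho^\Sigma\sum_n|(\Delta\gamma)_n|\in L^2(\pi_A).
\]

For a.e.\ $x\in A$, each term of the series in \eqref{omega} therefore has bounded variation in $n$, and so has a limit as $n\to\infty$. By \eqref{max}, $\sum_j(Q^j(I-\Pi)Y)^{\max}$ is $\pi_A$-integrable. Hence, for a.e.\ $x$, the series converges uniformly in $n$, and $\omega_n(x)$ converges.
\end{proof}

\begin{theorem}\label{thm-series}
Let $\mathbf\Phi$ be an ergodic Markov chain with invariant probability $\pi$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\mathbf\Phi$ is strongly mixing.
\item[(ii)] The series \eqref{dev} converges $\pi\otimes\pi$-a.e.\ for every $g\in L^1(\pi)$.
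\item[(iii)] The series \eqref{dev} converges in measure for every bounded $g$.
\end{itemize}
In this case, with $f$ the regular solution \eqref{formula} of Poisson's equation,
\begin{equation}\label{sum}
\sum_{n=0}^\infty\big(P^ng(x)-P^ng(y)\big)=f(x)-f(y)\quad\text{for }\pi\otimes\pi\text{-a.e.\ }(x,y).
\end{equation}
\end{theorem}
\begin{proof}
Assume (i). By Lemma \ref{lem-conv}, $\nabla S_ng$ converges a.e.\ on $A\times A$. Since $\pi(A)$ can be taken arbitrarily close to $1$, (ii) holds. Strong mixing implies mixing on average, so the regular solution $f$ exists. The functions $u_n=f-S_n\overline g$ are regular, and $(I-P)u_n=P^n\overline g$. This tends to $0$ in $L^1(\pi)$, by strong mixing and the density of bounded functions. Lemma \ref{lem-unique} now gives \eqref{sum}.

Clearly (ii) implies (iii). Assume (iii). By the Banach--Steinhaus theorem \cite[Theorem 2.6]{Ru91}, the maps $\nabla S_n:L^\infty(\pi)\to L^0$ are equicontinuous. Hence $\nabla S_n(u/n)\to0$ in measure, uniformly over $|u|\le1$. By \eqref{osc}, the chain is mixing on average. The terms of \eqref{dev} tend to $0$ in measure, so we also have
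\begin{equation}\label{exact}
\|P^nu-\pi u\|_1\to0\quad\text{for each bounded }u .
\end{equation}
That these two properties imply strong mixing goes back to Rosenblatt \cite{Ro72}. We include a proof.

Suppose that $a(n)\not\to0$. Then there is $0<\delta<1/4$ such that, for each $n$, some $u$ satisfies $|u|\le1$, $\pi u=0$ and $\|P^ku\|_2^2\ge2\delta$ for all $k\le n$. Choose $A_0$ satisfying \eqref{poin1} with $\pi(A_0)>1-\delta$. Put $u_z=\sum_{k<n}z^{-k}P^ku$ for $|z|=1$. By Parseval's identity, the mean over $z$ of $\|\II_{A_0}u_z\|_2^2$ is at least $\delta n$, and that of $\|u_z\|_2^2$ is at most $n$. So some $z=z_n$ satisfies
\[
\|\II_{A_0}u_z\|_2^2\ge\tfrac\delta2\big(n+\|u_z\|_2^2\big).
\]
Put $h_n=u_z/\|\II_{A_0}u_z\|_2$. Since $|Pu_z-zu_z|\le2$, we have
\[
\pi h_n=0,\qquad\|h_n\|_2^2\le2/\delta,\qquad\|Ph_n-z_nh_n\|_\infty\to0 .
\]
It follows that
\[
\EE_\pi|h_n(\Phi_1)-z_nh_n(\Phi_0)|^2\le2\|h_n\|_2\|Ph_n-z_nh_n\|_2\to0 .
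\]

Apply \eqref{poin1} to $|h_n|$, first on $A_0$ and then on the sets of Lemma \ref{lem-poincare} with $\varepsilon\to0$. This shows that $|h_n|\to\pi(A_0)^{-1/2}$ in measure, and hence in $L^1(\pi)$. Write $h_n=|h_n|\chi_n$ with $|\chi_n|=1$. Then $\pi\chi_n\to0$, and $\chi_n(\Phi_1)-z_n\chi_n(\Phi_0)\to0$ in probability.

Pass to a subsequence with $z_n\to z$. Then $\|(I-P)(\chi_n/\chi_k)\|_1\to0$ as $n,k\to\infty$. By \eqref{almost}, $\inf_{|\theta|=1}\|\chi_n-\theta\chi_k\|_1\to0$. After passing to a further subsequence and multiplying by constants of modulus one, $\chi_n$ converges in $L^1(\pi)$ to some $\chi$. This limit satisfies $|\chi|=1$, $\pi\chi=0$ and $P\chi=z\chi$, which contradicts \eqref{exact}.
\end{proof}

\begin{corollary}\label{cor}
Let $\mathbf\Phi$ be strongly mixing and let $g\in L^1(\pi)$. Then $P^ng\to\pi g$ a.e. If the regular solution $f$ is integrable, then $\sum_nP^n\overline g=f-\pi f$ a.e.
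\end{corollary}
\begin{proof}
By \eqref{sum} and Fubini's theorem, $P^ng-P^ng(y)\to0$ a.e.\ for some $y$. Since $P^ng\to\pi g$ in $L^1(\pi)$, the constants $P^ng(y)$ tend to $\pi g$. For the second claim, apply the first to $f$ in $S_n\overline g=f-P^nf$.
\end{proof}

The second claim corresponds to the formula for the deviation matrix in \cite[Corollary 3.1]{LLZ}. We now show that convergence in Theorem \ref{thm-series} cannot be improved to absolute convergence.

\begin{example}\label{ex-abs}
Let $\pi$ be the standard Gaussian product measure on $\mathbb R^{\mathbb N}$. Let $\Phi_{n+1}=\frac12\Phi_n+\frac{\sqrt3}2\zeta_{n+1}$, where the $\zeta_n$ are independent with law $\pi$. This chain is reversible, and $P$ has norm $1/2$ on the mean zero subspace of $L^2(\pi)$. Put $\varphi(s,t)=e^{st-s^2/2}$ and
\[
g(x)=\sum_{k\ge16}b_k\,\varphi(2^{k^2},x_k),\qquad b_k=\frac1{k\log k\,(\log\log k)^2}.
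\]
Then $\pi g=\sum_kb_k<\infty$ and $P^ng(x)=\sum_lb_l\varphi(2^{l^2-n},x_l)$. We claim that
\[
\sum_n|P^ng(x)-P^ng(y)|=\infty\quad\text{a.e.}
\]

Take $n=k^2-j$ with $0\le j<k$. Then $2^{l^2-n}\le2^{-k}$ for $l<k$, and $2^{l^2-n}\ge2^l$ for $l>k$. Almost surely $|x_l|+|y_l|=O(l)$, so
\[
P^ng(x)-P^ng(y)=b_k\big(\varphi(2^j,x_k)-\varphi(2^j,y_k)\big)+O(k2^{-k}).
\]
The errors are summable over $j$ and $k$. It therefore suffices to show that the independent variables $X_k=b_k\sum_{j<k}|\varphi(2^j,x_k)-\varphi(2^j,y_k)|$ have an infinite sum a.s.

Consider the disjoint events $D_j=\{2^j\le x_k<2^{j+1},\,y_k\le0\}$, for those $j\ge0$ with $4^j\le\frac23\log k$. On $D_j$ we have $2\varphi(2^j,y_k)\le\varphi(2^j,x_k)\le k\le1/b_k$. Hence $X_k\wedge1\ge\frac12b_k\varphi(2^j,x_k)$ on $D_j$. A Gaussian shift gives
\[
\EE[\varphi(2^j,x_k);D_j]=\tfrac12\PP(0\le x_k<2^j)\ge1/6 .
\]
So $\EE[X_k\wedge1]\ge c\,b_k\log\log k$ for some $c>0$. These lower bounds have an infinite sum, and the three series theorem proves the claim.
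\end{example}

\section{Markov chains of GI/G/1-type}

We now consider the kernel \eqref{gig1}. Assume that the phase kernel $\sA$ is ergodic with invariant probability $\mu$. Let $\{(\xi_n,J_n),n\in\mathbb Z\}$ be the stationary ergodic Markov chain in which $J_n$ has law $\mu$ and
\[
\PP(\xi_{n+1}=k,\,J_{n+1}\in\cdot\mid\xi_n,J_n)=\sA_k(J_n,\cdot).
\]
We assume the drift condition
\begin{equation}\label{drift}
\EE|\xi_0|<\infty,\qquad\EE\xi_0<0 .
\end{equation}
Following Loynes \cite{Lo62}, put $L_n=\sup_{k\ge0}(\xi_n+\dots+\xi_{n-k+1})$. By the ergodic theorem the supremum is attained, and $L_{n+1}=(L_n+\xi_{n+1})^+$. Thus $\Phi_n=(L_n,J_n)$ is a stationary ergodic Markov chain with kernel \eqref{gig1}. Let $\pi$ be its marginal law.

\begin{theorem}\label{thm-gig1}
Let $P$ be given by \eqref{gig1}, with $\sA$ ergodic, and assume \eqref{drift}.

(i) Poisson's equation has a regular solution for every $g\in L^1(\pi)$ if and only if $\sA$ is mixing on average.

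(ii) The deviation series converges a.e.\ for every $g\in L^1(\pi)$ if and only if $\sA$ is strongly mixing.
\end{theorem}
\begin{proof}
By Theorems \ref{thm-solve} and \ref{thm-series}, it suffices to show that $P$ has either mixing property exactly when $\sA$ has it. Taking functions of the phase alone gives $a_{\sA}(n)\le a_P(n)$ and $\overline a_{\sA}(n)\le\overline a_P(n)$.

Conversely, let $L_n^{(r)}$ be the supremum defining $L_n$, restricted to $k\le r$. Then $p_r=\PP(L_0\ne L_0^{(r)})\to0$. For $|u|\le1$, put $u_r(j)=\EE[u(L_r^{(r)},J_r)\mid J_0=j]$. Conditioning on the past up to time $0$ gives, for $n\ge r$,
\[
\EE\big|P^nu(\Phi_0)-\sA^{n-r}u_r(J_0)\big|\le2p_r,\qquad|\pi u-\mu u_r|\le2p_r .
\]
Therefore, for $n>r$,
\[
a_P(n)\le a_{\sA}(n-r)+4p_r,\qquad\overline a_P(n)\le\overline a_{\sA}(n-r)+4p_r+2r/n .
\]
Let $n\to\infty$ and then $r\to\infty$.
\end{proof}

\begin{example}\label{ex-sources}
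Let $\mathcal J=\{0,1\}^{\mathbb N}$ describe infinitely many independent on-off sources. At each step, source $i$ is replaced by a fair coin toss with probability $r_i\in(0,1]$, and is otherwise unchanged. Let $\xi_n$ be any integer-valued function of $J_n$ satisfying \eqref{drift}.

The products $\prod_{i\in D}(2j_i-1)$, over finite sets $D$, form an orthonormal eigenbasis of $\sA$ with eigenvalues $\prod_{i\in D}(1-r_i)$. Hence $\sA$ is ergodic. If $\inf_ir_i>0$, it is strongly mixing, and \eqref{formula} and \eqref{sum} hold for every $g\in L^1(\pi)$. If $\inf_ir_i=0$, the functions $2j_i-1$ show that $\overline a_{\sA}(n)\ge1$. In that case some bounded $g$ has no regular solution.

Suppose that $r_i=1/2$ for all $i$. The limiting fraction of coordinates that agree with $j$ is $(1+2^{-n})/2$ under $\sA^n(j,\cdot)$, and $1/2$ under $\mu$. So $P^n(x,\cdot)$ is singular to $\pi$ for all $x$ and $n$. The Harris theory does not apply, and by Remark \ref{rem-kernel} the regular solutions are not given by a kernel of finite signed measures.
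\end{example}

\section{Continuous-time Markov processes}

Let $\{P_t,t\ge0\}$ be a jointly measurable Markov semigroup with invariant probability $\pi$. It is strongly mixing if $\sup_{|u|\le1}\|P_tu-\pi u\|_1\to0$ as $t\to\infty$. We take Poisson's equation in the integrated form
\begin{equation}\label{poi-ct}
f-P_tf=\int_0^tP_s\overline g\,ds\quad\text{a.e., for each }t>0,
\end{equation}
with $P_t|f|<\infty$ a.e.

\begin{theorem}\label{thm-ct}
Let $\{P_t\}$ be strongly mixing and let $g\in L^1(\pi)$. Then \eqref{poi-ct} has a solution $f$ such that
\[
\lim_{t\to\infty}\int_0^t\big(P_sg(x)-P_sg(y)\big)\,ds=f(x)-f(y)\quad\text{for }\pi\otimes\pi\text{-a.e.\ }(x,y).
\]
\end{theorem}
\begin{proof}
By linearity, we may assume that $g\ge0$. Put $g_t=\int_0^tP_sg\,ds$. Every skeleton $P_t$, $t>0$, is strongly mixing, and $\sum_{k<n}P_t^kg_t=g_{nt}$. Theorem \ref{thm-series} for $P_1$ and $g_1$ gives a function $f$ with $\nabla g_n\to\nabla f$ a.e.

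By Corollary \ref{cor}, a.e.\ we have $g_{n+s}-g_n=P_1^ng_s\to s\,\pi g$ for all rational $s\in[0,1]$. Since these functions increase with $s$, the convergence is uniform on $[0,1]$. Hence $\nabla g_t\to\nabla f$ a.e.\ as $t\to\infty$.

Now fix $t>0$ and apply Theorem \ref{thm-series} to $P_t$ and $g_t$. The regular solution for this pair differs from $f$ by a constant, because $\nabla g_{nt}\to\nabla f$. This proves \eqref{poi-ct}.
\end{proof}

\begin{example}
Let $\{J_t,t\in\mathbb R\}$ be a stationary, strongly mixing Markov process with right-continuous paths in a Polish space. Let $v$ be a bounded Borel net input rate with $\EE v(J_0)<0$. The stationary fluid queue has content $L_t=\sup_{s\le t}\int_s^tv(J_u)\,du$. Restricting the supremum to $s\ge t-r$, the proof of Theorem \ref{thm-gig1} shows that the Markov process $(L_t,J_t)$ is strongly mixing. Theorem \ref{thm-ct} therefore solves Poisson's equation for this queue for every integrable function of the content and the phase.
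\end{example}

\section{Concluding remarks}

For ergodic chains with an invariant probability, mixing on average is exactly the condition under which every integrable forcing function has a regular solution. Strong mixing is exactly the condition under which every deviation series converges almost everywhere. Both proofs censor the chain on a set where the group inverse is bounded on $L^2$ and the expected cost of an excursion is square integrable. These sets take the place of the small sets of the Harris theory.

All our statements hold almost everywhere, and conclusions at a prescribed initial state would need further assumptions. The necessity in Theorem \ref{thm-solve} concerns regular solutions and says nothing about solutions of unrestricted growth. The necessity in Theorem \ref{thm-series} involves no growth condition. In continuous time we have proved sufficiency only. It would be interesting to characterize the chains for which \eqref{dev} converges absolutely a.e.\ for every integrable $g$. This class contains the aperiodic positive Harris chains and, by Example \ref{ex-abs}, is strictly smaller than the strongly mixing class.

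\end{document}
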